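# On the Smoothing Window Needed for Graphical Model Learning for Dependent Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the conditional independence graph of a Gaussian time series in the frequency-domain model where the power spectral density (PSD) is constant on each of $M$ bands of $K$ adjacent frequencies. We ask how many bands are needed when the window $K$ is much smaller than the maximum degree $d$. Let the eigenvalues of the PSD lie in $[1,\kappa]$, and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For edge strengths polynomially small in $d$, we show that the logarithm of the required number of bands is $dq^K$, up to factors polynomial in $K$ and additive polylogarithmic terms. Hence there is a sharp threshold at $K^*=\ln d/\ln(1/q)$. The required number is $\exp(d^{1-K/K^*+o(1)})$ below the threshold and $\exp(\Theta(\ln^2 d))$ for $1.01K^*\le K\le d^{1/4}$. The upper bounds use an explicit estimator, and the lower bounds hold for all estimators.

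## I. Introduction

A graphical model summarizes which components of a multivariate signal interact directly. Let $\mathbf x(t)$ be a zero-mean stationary Gaussian series with $p$ components and PSD $\mathbf S_x(f)$. Its conditional independence graph (CIG) joins $i$ and $j$ when the corresponding component series are dependent given all the others. By a result of Dahlhaus [2], this edge is absent exactly when $[\mathbf S_x^{-1}(f)]_{ij}$ vanishes at all frequencies.

Tugnait [1] estimates the CIG from $n$ samples by splitting the Fourier frequencies into $M$ bands of $K$ frequencies, with $KM\approx n/2$, and treating the PSD as constant on each band. His consistency theorem for the inverse PSD needs $K$ to grow faster than $n^{1/2}$, or faster than $n^{2/3}$ for the sparse-group penalty [1, Remark 2]. However, the usable window is limited by how quickly the spectrum varies. The graph is also shared by all bands, so it might be learnable when no single band can be estimated.

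This raises the question studied here: *for learning the graph, how many bands is one more frequency in the window worth?*

### A. Related Work

Penalized frequency-domain methods [1], [3], [4] start from a PSD estimate that is accurate at each frequency used, which requires a growing window.

The band model is also a model for many Gaussian populations with a common graph. In that setting, Tran, Abramenko and Jung [5] prove exact recovery under conditions that include $K>3d$. The chi-based edge test of Ren et al. [6] assumes $K\gg d^2(M+\ln p)^2$. Zhang, Zheng and Honorio [7] allow very few samples per population, but their precision matrices are small random perturbations of one incoherent matrix. The time series lower bound of [8] is of order $\rho^{-2}\ln p$, where $\rho$ is the minimum edge strength. None of these works determines the sample complexity for $K<d$ with unrelated precision matrices.

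With $K$ fixed, this is an incidental parameter problem in the sense of Neyman and Scott [9]. It is also related to identification of mixtures from grouped samples [10].

The closest work in method is that of Kong and Valiant [11]. They estimate a regression residual variance from one sample smaller than the dimension, using polynomial approximation of the inverse covariance. Our Theorem 3 follows the moment-matching idea behind their lower bound. Pairing polynomial estimators with lower bounds built from two priors is a standard technique [12], [13]. Our neighborhood search is of the kind used in [14], [15]. A threshold of order $\ln d$ governed by the same factor $q$ occurs in a different problem, parallel Gaussian sampling [16].

### B. Our Contributions

1. We construct an estimator whose sample complexity has leading exponent $O(K^3dq^K)$ (Theorem 1). It estimates each squared entry of the inverse PSD up to an unknown positive weight, and uses the window to keep that weight nearly constant.
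2. We prove that every estimator needs $\exp(\Omega(dq^K/K))$ bands below the threshold (Theorem 2). This holds even for edges within a constant factor of the largest strength that degree $d$ permits.
3. We show that the quasi-polynomial cost remaining above the threshold is necessary (Theorem 3).

### C. Outline and Notation

Section II formulates the problem, Section III describes the estimator, and Section IV states the results. Proofs are in the appendices.

We write $\iota=\sqrt{-1}$. The superscripts $*$ and $H$ denote the conjugate and the conjugate transpose. For a matrix, $|\mathbf A|$ is the determinant and $\|\mathbf A\|$ is the operator norm. For a signed measure, $\|\mu\|$ is the total variation norm. The proper complex Gaussian law is $\mathcal N_c$. Positive constants $c,C$ depend only on $\kappa$ and may change between occurrences.

## II. Background and Problem Formulation

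### A. Frequency-Domain Model

Let $\mathbf d_x(f)=n^{-1/2}\sum_{t=0}^{n-1}\mathbf x(t)e^{-\iota 2\pi ft}$. Collect its values at the $K$ Fourier frequencies of band $k$ as the columns of $\mathbf X_k\in\mathbb C^{p\times K}$. We work with the joint law adopted in [1, Sec. II-E].

**(A1)** The $KM$ columns are independent, and those of $\mathbf X_k$ have law $\mathcal N_c(\mathbf 0,\mathbf S_k)$.

This law is exact for a stationary Gaussian series of period $n$ whose spectrum is constant on each band. For other series it is the usual local Whittle approximation. All our results concern (A1).

### B. Problem Formulation

Put $\boldsymbol\Phi_k=\mathbf S_k^{-1}$. The pair $\{i,j\}$ is an edge if $[\boldsymbol\Phi_k]_{ij}\ne0$ for some $k$. Throughout, $K\ge2$, $2\le d\le p$ and $\kappa>1$.

**(A2)** Every node has degree at most $d$, and every edge satisfies $M^{-1}\sum_k|[\boldsymbol\Phi_k]_{ij}|^2\ge\rho^2$.

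**(A3)** $\mathbf I\preceq\mathbf S_k\preceq\kappa\mathbf I$ for all $k$.

After rescaling, (A3) is the eigenvalue assumption of [1]. It implies that each row of $\boldsymbol\Phi_k$ has norm at most one. A node of degree $d$ can therefore exist only if $\rho\le d^{-1/2}$, which we assume.

Let $M^*$ be the least $M\ge2$ for which some estimator returns the exact graph with probability at least $3/4$ under every model satisfying (A1)–(A3). The estimator may know $d$, $\rho$ and $\kappa$.

### C. Chebyshev Polynomials

Let $T_K$ be the Chebyshev polynomial of degree $K$. Define

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad K^*=\frac{\ln d}{\ln(1/q)}.$$

Then

$$T_K\!\left(\frac{\kappa+1}{\kappa-1}\right)=\frac{q^{-K}+q^K}{2}.\tag{1}$$

## III. Weighted Edge Statistic

Consider one band restricted to $s\le3d$ nodes. Its columns $\mathbf x_1,\dots,\mathbf x_K$ are i.i.d. $\mathcal N_c(\mathbf 0,\boldsymbol\Sigma)$ with $\mathbf I\preceq\boldsymbol\Sigma\preceq\kappa\mathbf I$. Fix two of these nodes, $i\ne j$. To detect an edge it suffices to estimate $w(\boldsymbol\Sigma)\,|[\boldsymbol\Sigma^{-1}]_{ij}|^2$ for some positive weight $w$.

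### A. Choice of Weight

For $\zeta_1,\dots,\zeta_{K-1}\in[1,\kappa]$, set

$$\psi(z)=(1+\alpha z)\prod_{l=1}^{K-1}(1-z/\zeta_l),\qquad \alpha=\sum_l\zeta_l^{-1}.$$

All zeros of $\psi$ lie in $|z|\le\kappa$. Since $\psi(0)=1$ and $\psi'(0)=0$, we have $1-\psi(z)=z^2v(z)$ for a polynomial $v$ of degree $K-2$. We choose the $\zeta_l$ as follows.

- If $2\kappa Kq^{K-1}\le1/4$, take the zeros of $T_{K-1}$ transplanted to $[1,\kappa]$, and put $\epsilon=2\kappa Kq^{K-1}$.
- Otherwise $K\le C$. Keep two frequencies per band, reset $K=2$, take $\zeta_1=\kappa$, and put $\epsilon=1-\kappa^{-2}$. This affects only the constants below.

By (1), in both cases

$$\max_{[1,\kappa]}|\psi|\le\epsilon\le\min(CKq^K,R_0^{-2}),\qquad R_0:=\max(1/4,\,1-\kappa^{-2})^{-1/2}>1.\tag{2}$$

Our weight is

$$w(\boldsymbol\Sigma)=|\mathbf I-\psi(\boldsymbol\Sigma)|^{-1}\ge e^{-3d\epsilon}.\tag{3}$$

### B. The Statistic

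Fix an integer $J\ge1$, and put $Z=24\kappa(1+d/J)$ and $\tau_0=(4Z)^{-K}$. For complex $\tau$ with $|\tau|=\tau_0$, let $z_1,\dots,z_K$ be the roots of $g_\tau=1-\tau\psi$. Appendix A shows that they are simple. Define

$$c_{ab}=\frac{(1-\tau)^2}{\tau}\cdot\frac{(z_az_b)^{-1}-z_a^{-2}}{z_a^2z_b^2\,g_\tau'(z_a)g_\tau'(z_b)},$$

$$f_\tau=(1-\tau)^{-s}\exp\Big(\sum_a\frac{\|\mathbf x_a\|^2}{z_a}\Big)\sum_{a\ne b}c_{ab}\,x_{ai}x_{aj}^*x_{bj}x_{bi}^*.$$

We extrapolate to $\tau=1$ from the points $\tau_l=\tau_0e^{2\pi\iota l/J}$:

$$f=\frac1J\sum_{l=0}^{J-1}\sum_{r=0}^{J-1}\tau_l^{-r}f_{\tau_l}.\tag{4}$$

**Lemma 1.** *For $R_0\le R\le1/(R_0\epsilon)$,*

$$\Big|\mathbb Ef-w(\boldsymbol\Sigma)\,|[\boldsymbol\Sigma^{-1}]_{ij}|^2\Big|\le Ce^{CdR\epsilon}R^{1-J},\qquad \mathbb E|f|^2\le V:=(2Z)^{4KJ}.$$

### C. Algorithm Outline

Put $\vartheta=\rho^2e^{-3d\epsilon}$.

1. For every node set $A$ of size at most $2d+1$ and all distinct $i,j\in A$, compute $f$ in each band from the rows in $A$. Clip $\operatorname{Re}f$ to $[-8V/\vartheta,\,8V/\vartheta]$ and average over the bands. Call the result $\bar f(i,j,A)$.
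2. Call a set $B\not\ni i$ of size at most $d$ *acceptable for $i$* if $\bar f(i,j,A)\le\vartheta/2$ for all such $A\supseteq B\cup\{i\}$ and all $j\in A\setminus(B\cup\{i\})$.
3. Estimate the neighborhood of $i$ by a smallest acceptable set.

## IV. Sample Complexity

**Theorem 1 (Sufficiency).** *With a suitable $J$, the algorithm recovers the graph with probability at least $1-p^{-2}$ whenever*

$$M\ge\exp\big(CK^3dq^K+CK\ln d\,\ln(1/\rho)\big)\ln p.\tag{5}$$

*If $\nu>0$, $K\ge(1+\nu)K^*$ and $d\ge d_0(\kappa,\nu)$, the same conclusion holds, using $\lceil(1+\nu)K^*\rceil$ frequencies per band, whenever*

$$M\ge\exp\big(C_\nu\ln d\,\ln(1/\rho)\big)\ln p.\tag{6}$$

*Here $C_\nu$ depends only on $\kappa$ and $\nu$.*

**Theorem 2 (Necessity below the threshold).** *There are constants $c,C_0>0$, depending only on $\kappa$, such that if $\rho\le cd^{-1/2}$ and $dq^K\ge C_0K^7$, then*

$$\ln M^*\ge c\,dq^K/K.$$

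**Theorem 3 (Necessity above the threshold).** *Fix $\beta>1/2$. If $d\ge d_0(\kappa,\beta)$, $d^{-\beta}\le\rho\le cd^{-1/2}$ and $K\le d^{1/4}$, then*

$$\ln M^*\ge c\ln d\,\ln(1/\rho).$$

**Corollary 1.** *Fix $\kappa>1$, $\beta>1/2$ and $\nu>0$. Let $d\to\infty$ with $d^{-\beta}\le\rho\le cd^{-1/2}$ and $\ln p\le d^\beta$. Then*

$$\ln M^*=\begin{cases}\Theta(d)&\text{if $K$ is fixed},\\ d^{\,1-t+o(1)}&\text{if }K/K^*\to t\in[0,1),\\ \Theta(\ln^2d)&\text{if }(1+\nu)K^*\le K\le d^{1/4}.\end{cases}$$

*Moreover, $\ln M^*$ is bounded by a power of $\ln d$ if and only if $K\ge K^*-O(\ln\ln d)$.*

*Proof.* Substitute $dq^K=d^{1-K/K^*}=q^{K-K^*}$ into Theorems 1–3. For sufficiency in the last assertion, apply (5) with $\min(K,\lceil K^*\rceil)$ frequencies. For necessity, suppose $K\le K^*$ and $\ln M^*$ is polylogarithmic. Theorem 2 then forces $q^{K-K^*}$ to be polylogarithmic. ∎

*Remark 1.* Below the threshold, each additional frequency multiplies the leading factor in $\ln M^*$ by $q$. For large $\kappa$ we have $K^*\approx\frac12\sqrt\kappa\ln d$, so the critical window is set mainly by the dynamic range of the spectrum. For example, $\kappa=9$ gives $q=1/2$ and $K^*=\log_2d$.

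*Remark 2.* The leading terms in Theorems 1 and 2 differ by a factor of order $K^4$, and we give no matching bounds for $K>d^{1/4}$. The estimator examines $p^{O(d)}$ sets and serves to establish the statistical limit. The lower bounds use the fact that (A1)–(A3) impose no smoothness across bands.

## V. Conclusions

We determined the trade-off between window length and number of bands for short windows in the model of [1]. It is governed by $dq^K$, and the critical window is located to within an additive $O(\ln\ln d)$. The exact power of $K$ in the exponent remains open, as does the corresponding law for nonperiodic series.

## Appendix A: Proof of Lemma 1

*Roots.* For $|z|\le Z$ we have $|\psi(z)|\le K(1+Z)^K<1/\tau_0$. Hence $|z_a|>Z$ for all $a$. The zeros of $\psi$ have modulus at most $\kappa$, and $\operatorname{Re}(1-u)^{-1}\ge1/2$ for $|u|<1$. Since $\tau\psi(z_a)=1$,

$$|z_ag_\tau'(z_a)|=|z_a\psi'(z_a)/\psi(z_a)|\ge K/2\ge1.$$

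Thus the roots are simple, and $|c_{ab}|\le8/(Z^2\tau_0)\le1/\tau_0$.

*Mean.* Let $h(x,y)=\tau xy\,v(x)v(y)+(1-\tau)v(x)$. Since $z_a^2v(z_a)=1-1/\tau$,

$$h(z_a,z_b)=\frac{(1-\tau)^2}{\tau}\big((z_az_b)^{-1}-z_a^{-2}\big).$$

In particular, $h(z_a,z_a)=0$. Diagonalizing $\boldsymbol\Sigma$ gives, for $|z|>\kappa$ and $i\ne j$,

$$\mathbb E\big[x_ix_j^*e^{\|\mathbf x\|^2/z}\big]=z^2\,|\mathbf I-\boldsymbol\Sigma/z|^{-1}\,[(z\mathbf I-\boldsymbol\Sigma)^{-1}]_{ij}.$$

Also $\mathbb Ee^{\|\mathbf x\|^2/z}=|\mathbf I-\boldsymbol\Sigma/z|^{-1}$ and $g_\tau(z)=(1-\tau)\prod_a(1-z/z_a)$. Independence of the columns now yields

$$\mathbb Ef_\tau=|g_\tau(\boldsymbol\Sigma)|^{-1}\sum_{a,b}\frac{h(z_a,z_b)}{g_\tau'(z_a)g_\tau'(z_b)}[(z_a\mathbf I-\boldsymbol\Sigma)^{-1}]_{ij}\,[(z_b\mathbf I-\boldsymbol\Sigma)^{-1}]_{ji},$$

where the added terms with $a=b$ are zero.

For a polynomial $\phi$ of degree less than $K$, partial fractions give $\phi(x)/g_\tau(x)=\sum_a\phi(z_a)/[g_\tau'(z_a)(x-z_a)]$. Apply this in each variable of $h$, and write $\mathbf N_\tau=g_\tau(\boldsymbol\Sigma)^{-1}$. Then $\mathbb Ef_\tau=F(\tau)$, where

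$$F(\tau)=|\mathbf N_\tau|\Big(\tau[\boldsymbol\Sigma v(\boldsymbol\Sigma)\mathbf N_\tau]_{ij}[\boldsymbol\Sigma v(\boldsymbol\Sigma)\mathbf N_\tau]_{ji}+(1-\tau)[v(\boldsymbol\Sigma)\mathbf N_\tau]_{ij}[\mathbf N_\tau]_{ji}\Big).$$

This function is analytic for $|\tau|<1/\epsilon$. Since $g_1(z)=z^2v(z)$, we have $F(1)=w(\boldsymbol\Sigma)\,|[\boldsymbol\Sigma^{-1}]_{ij}|^2$.

*Bias.* On $[1,\kappa]$ we have $|v(z)|\le|zv(z)|\le2$. Therefore, for $|\tau|\le R$,

$$|F(\tau)|\le8R(1-R\epsilon)^{-s-2}\le8Re^{CdR\epsilon}.$$

Write $F(\tau)=\sum_kF_k\tau^k$. The operation in (4) sends $\tau^k$ to $\tau_0^{J\lfloor k/J\rfloor}$. This equals one for $k<J$ and lies in $(0,1)$ otherwise. The bias is thus at most $\sum_{k\ge J}|F_k|$, and Cauchy's estimate gives the first assertion.

*Second moment.* The choice of $Z$ gives $|1-\tau|^{-s}\le e^J$ and

$$\mathbb E\exp\Big(4\sum_a\|\mathbf x_a\|^2/Z\Big)\le(1-4\kappa/Z)^{-sK}\le e^{KJ}.$$

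Each product $x_{ai}x_{aj}^*x_{bj}x_{bi}^*$ with $a\ne b$ has $L^4$ norm at most $5\kappa^2$. The coefficients in (4) have absolute sum at most $J\tau_0^{1-J}$. By Hölder's inequality,

$$(\mathbb E|f|^2)^{1/2}\le5\kappa^2JK^2e^{J+KJ/4}\,\tau_0^{-J}\le Z^{KJ}(4Z)^{KJ}.$$

The last step uses $Z\ge24\kappa$ and $KJ\ge2$. ∎

## Appendix B: Proof of Theorem 1

Given $R$ as in Lemma 1, choose

$$J=\Big\lceil C\Big(1+\frac{dR\epsilon+\ln(1/\rho)}{\ln R}\Big)\Big\rceil,$$

so that the bias is at most $\vartheta/8$. Clipping changes the mean by at most $V/(8V/\vartheta)=\vartheta/8$.

There are at most $p^{2d+3}$ triples $(i,j,A)$. Suppose $M\ge CdV^2\vartheta^{-4}\ln p$. By Hoeffding's inequality, with probability at least $1-p^{-2}$ every $\bar f(i,j,A)$ is within $3\vartheta/8$ of

$$\frac1M\sum_kw([\mathbf S_k]_{AA})\,\big|[([\mathbf S_k]_{AA})^{-1}]_{ij}\big|^2.\tag{7}$$

Suppose $A$ contains $i$ and all its neighbors. By the Schur complement formula, row $i$ of $([\mathbf S_k]_{AA})^{-1}$ is row $i$ of $\boldsymbol\Phi_k$ restricted to $A$. Then (7) is zero if $j$ is not a neighbor of $i$. By (3), it is at least $\vartheta$ if $j$ is a neighbor.

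It follows that the true neighborhood is acceptable. A set $B$ that misses a neighbor is rejected by taking $A$ to be the union of $B$, $\{i\}$ and the true neighborhood. The output is therefore correct.

It remains to bound the required $M$. Since $\rho\le d^{-1/2}$,

$$\ln(CdV^2\vartheta^{-4})\le C\big[KJ\ln(2+d/J)+d\epsilon+\ln(1/\rho)\big].\tag{8}$$

For (5), take $R=R_0$. By (2), $J\le J_1+J_2$ with $J_1=CKdq^K$ and $J_2=C\ln(1/\rho)\ge1$. The function $u\mapsto u\ln(2+d/u)$ is increasing and subadditive. Moreover, $\ln(2+d/J_1)\le CK$ and $\ln(2+d/J_2)\le C\ln d$. Substitution in (8) gives (5).

For (6), reset $K=\lceil(1+\nu)K^*\rceil$ and take $R=d^{\nu/2}$. For large $d$ this choice is admissible and $dR\epsilon\le1$. Hence $J\le C_\nu\ln(1/\rho)/\ln d$ and $KJ\le C_\nu\ln(1/\rho)$. Now (8) gives (6). ∎

## Appendix C: Proof of Theorem 2

We construct two priors on the precision matrix of a band. Only one of them contains the edge $\{1,2\}$, yet their data distributions are exponentially close. We first need several auxiliary results.

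**Lemma 2.** *Let $3\le s\le d$ and $\rho\le cd^{-1/2}$. Let $\Pi_0,\Pi_1$ be priors on $s\times s$ precision matrices with spectrum in $[1/\kappa,1]$ such that*

$$\Pi_0(\Phi_{12}=0)=1,\qquad\Pi_1(|\Phi_{12}|\ge2\rho)\ge0.99.$$

*If the resulting laws of one band are within total variation distance $\Delta$, then $M^*\ge0.48/\Delta$.*

*Proof.* Take an $s\times s$ principal submatrix of a Sylvester–Hadamard matrix of order at most $2d$. Set its $(1,2)$ and $(2,1)$ entries to zero and call the result $\mathbf F$. Then $\|\mathbf F\|\le\sqrt{2d}+1$.

In $\lfloor M/2\rfloor\ge M/3$ bands use the precision matrix $\frac12(1+\kappa^{-1})\mathbf I+2\rho\mathbf F$. For small $c$ this respects (A3). These bands make every pair among the $s$ nodes, except $\{1,2\}$, an edge satisfying (A2). In the other bands draw independently from $\Pi_h$ under hypothesis $h\in\{0,1\}$. Leave the remaining $p-s$ nodes isolated, with unit variance.

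Under hypothesis 0, the model satisfies (A2) and lacks the edge $\{1,2\}$. Under hypothesis 1, Markov's inequality shows that, with probability at least $0.98$, at least $M/4$ bands have $|\Phi_{12}|\ge2\rho$. In that event (A2) holds and the edge is present.

A successful estimator therefore reports the edge with probability at most $0.25$ under hypothesis 0 and at least $0.735$ under hypothesis 1. The two laws of the full data are within distance $M\Delta$, so $M\Delta\ge0.48$. ∎

We now define a family of precision matrices. Put

$$\eta=\frac{\kappa-1}{4\kappa^2K},\qquad\delta=\frac{\eta^2}{81K},\qquad L=\Big\lfloor\frac d{2K}\Big\rfloor,\qquad N=KL+2(K+1).$$

For large $C_0$ we have $N+2\le d$.

Let $\sigma_0,\dots,\sigma_K$ be the extremal points of $T_K$ transplanted to $[(1-\eta)^{-1},(\kappa^{-1}+\eta)^{-1}]$. Let $\gamma_l$ be the Lagrange weights for extrapolation to zero, so that

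$$\phi(0)=\sum_{l=0}^K\gamma_l\,\phi(\sigma_l)\quad\text{whenever }\deg\phi\le K.\tag{9}$$

Both the weights and the Chebyshev values alternate in sign. Hence $\sum_l|\gamma_l|=T_K((\kappa'+1)/(\kappa'-1))$, where $\kappa'$ is the ratio of the endpoints of the interval. We have $\kappa'=\kappa-O(1/K)$, and $\kappa'$ stays away from one. By (1),

$$1<\Gamma:=\sum_l|\gamma_l|\le Cq^{-K}.\tag{10}$$

Let $\mathbf n=(n_0,\dots,n_K)$ have nonnegative integer entries with sum $|\mathbf n|\le L$. Besides nodes 1 and 2, take $L+2-n_l$ auxiliary nodes of type $l$, for each $l$. There are exactly $N$ auxiliary nodes when $|\mathbf n|=L$.

For $\boldsymbol\xi\in[-1,1]^{2+4(K+1)}$ and complex $\omega$ with $|\omega|\le\eta/3$, define

$$\mathbf A=\begin{bmatrix}\sigma_0^{-1}-\delta\xi_1&\omega\\ \omega^*&\sigma_0^{-1}-\delta\xi_2\end{bmatrix},\qquad \mathbf C_l=\delta\begin{bmatrix}3+\xi_{l1}&\xi_{l3}+\iota\xi_{l4}\\ \xi_{l3}-\iota\xi_{l4}&3+\xi_{l2}\end{bmatrix}\succ\mathbf 0,$$

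$$\boldsymbol\Phi=\begin{bmatrix}\mathbf A&\mathbf B^H\\ \mathbf B&\boldsymbol\Lambda\end{bmatrix},\qquad\boldsymbol\Phi^\circ=\operatorname{diag}(\sigma_0^{-1}\mathbf I_2,\boldsymbol\Lambda).$$

Here $\boldsymbol\Lambda$ is diagonal, with entry $1/\sigma_l$ at the nodes of type $l$. For each $l$, two rows of $\mathbf B$ of type $l$ form the block $(\mathbf C_l/\sigma_l)^{1/2}$. All other rows of $\mathbf B$ vanish.

Split the data $\mathbf X$ of one band into its first two rows $\mathbf U=[\mathbf u_1\cdots\mathbf u_K]$ and its remaining rows $\mathbf Z$. Put $\mathbf G=\mathbf Z^H\mathbf Z$. The pair $(\mathbf U,\mathbf G)$ takes values in a space that does not depend on $\mathbf n$. Let $\mu_{\mathbf n,\boldsymbol\xi,\omega}$ be its law under $\boldsymbol\Phi$, multiplied by $(|\boldsymbol\Phi^\circ|/|\boldsymbol\Phi|)^K$. With $\mathbf W=\mathbf U\mathbf U^H$, the Gaussian density gives

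$$\mu_{\mathbf n,\boldsymbol\xi,\omega}=e^{-2\operatorname{Re}(\omega^*W_{12})}\,\mu_{\mathbf n,\boldsymbol\xi,0}.\tag{11}$$

For $\mathbf t\in[0,\infty)^K$, let $\hat\mu(\mathbf U,\mathbf t)$ be the density of the $\mathbf U$-marginal of $e^{-\sum_at_aG_{aa}}\mu$. All measures below are invariant under $(\mathbf U,\mathbf G)\mapsto(\mathbf U\mathbf O,\mathbf O^H\mathbf G\mathbf O)$ for unitary $\mathbf O$. For such measures, $\hat\mu$ determines the Laplace transform in $\mathbf G$ at every positive semidefinite argument. It therefore determines $\mu$.

Finally, put

$$D_l=\prod_a(1+t_a\sigma_l),\qquad \mathbf D^{\mathbf n}=\prod_lD_l^{n_l},\qquad\mathbf W^{(l)}=\sum_a\frac{\mathbf u_a\mathbf u_a^H}{1+t_a\sigma_l}.$$

Let $\mathbf y$ list $W_{11}$, $W_{22}$ and then, for each $l$, the four numbers $W^{(l)}_{11}$, $W^{(l)}_{22}$, $2\operatorname{Re}W^{(l)}_{12}$, $2\operatorname{Im}W^{(l)}_{12}$.

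**Lemma 3.** *The spectrum of $\boldsymbol\Phi$ lies in $[1/\kappa,1]$, and $1/3\le\|\mu_{\mathbf n,\boldsymbol\xi,\omega}\|\le3$. Moreover,*

$$\hat\mu_{\mathbf n,\boldsymbol\xi,0}=\Psi_0\,\mathbf D^{\mathbf n}\,e^{\delta\boldsymbol\xi^\top\mathbf y},\tag{12}$$

*where $\Psi_0(\mathbf U,\mathbf t)$ does not depend on $\mathbf n$ or $\boldsymbol\xi$.*

*Proof.* We have $\|\mathbf B\|^2\le6\delta(K+1)\le\eta^2/9$. Thus $\boldsymbol\Phi-\boldsymbol\Phi^\circ$ has norm at most $\eta$, which gives the spectral bound. This difference has rank at most four, and $\kappa\eta\le1/(4K)$. The mass therefore lies between $(1+\frac1{4K})^{-4K}\ge1/3$ and $(1-\frac1{4K})^{-4K}\le3$.

Integrating out the columns of $\mathbf Z$ one at a time gives

$$\hat\mu=(\pi\sigma_0)^{-2K}\prod_a\frac{|\boldsymbol\Lambda|}{|\boldsymbol\Lambda+t_a\mathbf I|}\exp\Big(-\mathbf u_a^H\big[\mathbf A-\mathbf B^H(\boldsymbol\Lambda+t_a\mathbf I)^{-1}\mathbf B\big]\mathbf u_a\Big).$$

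The determinant ratios multiply to $\prod_lD_l^{n_l-L-2}$. Also $\mathbf B^H(\boldsymbol\Lambda+t\mathbf I)^{-1}\mathbf B=\sum_l\mathbf C_l/(1+t\sigma_l)$. Substitution gives (12). ∎

**Lemma 4.** *Let $Y_l=W_{11}W_{22}-|\mathbf W^{(l)}|$. Then*

$$1=\sum_l\gamma_lD_l,\qquad|W_{12}|^2=\sum_l\gamma_lD_lY_l.\tag{13}$$

*Each $Y_l$ is a quadratic form in $\mathbf y$ whose coefficients have absolute sum at most three.*

*Proof.* The first identity is (9) for $\phi(\sigma)=\prod_a(1+t_a\sigma)$. By the Cauchy–Binet formula,

$$\prod_a(1+t_a\sigma)\cdot\det\Big(\sum_a\frac{\mathbf u_a\mathbf u_a^H}{1+t_a\sigma}\Big)=\sum_{a<b}\big|\det[\mathbf u_a\ \mathbf u_b]\big|^2\prod_{k\ne a,b}(1+t_k\sigma).$$

This is a polynomial in $\sigma$ of degree at most $K-2$. Hence (9) gives $|\mathbf W|=\sum_l\gamma_lD_l|\mathbf W^{(l)}|$. Subtracting this from $W_{11}W_{22}$ times the first identity gives the second. Finally, $Y_l=y_1y_2-y_{l1}y_{l2}+(y_{l3}^2+y_{l4}^2)/4$. ∎

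By (12), multiplication by $D_l$ removes one auxiliary node. Lemma 4 thus expresses the effect of the edge through parameters other than $\omega$, at the price of one node. The next lemma is a classical construction [17, Sec. 1.3].

**Lemma 5.** *Let $m\ge1$ and $\mathcal H=\sum_{k=1}^{2m}1/k$. There is a probability measure $\chi$ on $[-1,1]$ with the following property. For $0\le r\le2m$, the function $u^r\int e^{u\xi}\,d\chi(\xi)$ equals $\int e^{u\xi}\,d\chi_r(\xi)$ for a signed measure $\chi_r$ on $[-1,1]$ with $\|\chi_r\|\le r!\,\mathcal H^r$.*

*Proof.* Convolve the uniform laws on $[-h_k,h_k]$, where $h_k=1/(k\mathcal H)$ and $k\le2m$. The transform is $\prod_k\sinh(h_ku)/(h_ku)$. Multiplication by $u^r$ replaces the first $r$ factors by $k\mathcal H\sinh(h_ku)$. Each $\sinh(h_ku)$ is the transform of a signed measure of norm one on $\{\pm h_k\}$. ∎

*Proof of Theorem 2.* Let $\gamma_l^\pm$ be the positive and negative parts of $\gamma_l$. Define the linear forms

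$$P=\frac{\sum_l\gamma_l^+D_l}{\sum_l\gamma_l^+},\qquad Q=\frac{\sum_l\gamma_l^-D_l}{\sum_l\gamma_l^-}.$$

Since $\sum_l\gamma_l=1$, the first identity in (13) reads

$$P=p_0+(1-p_0)Q,\qquad p_0=2/(\Gamma+1).\tag{14}$$

Put $\theta=2\rho$ and $m=\lfloor c_1dq^K/K\rfloor$. By (10), we can choose $c_1\le1$, depending only on $\kappa$, so that $Lp_0\ge4m$. For large $C_0$ we have

$$m\ge6,\qquad2\theta\le\eta/3,\qquad12\,\Gamma\theta^2\mathcal H^2/\delta^2\le1/1001.\tag{15}$$

For the last inequality, put $x=dq^K\ge C_0K^7$. Its left side is at most $CK^6(\ln x)^2/x\le CC_0^{-6/7}$.

*Step 1: a mixture containing the edge.* Draw $\mathbf n$ from the multinomial law with generating function $P^L$. Draw the coordinates of $\boldsymbol\xi$ from $\chi$, and draw $\omega$ uniformly from the circle $|\omega|=\theta$, all independently. Let $\bar\mu_\theta$ be the average of $\mu_{\mathbf n,\boldsymbol\xi,\omega}$, and let $\bar\mu_0$ be the same average with $\omega=0$. By (11) and (12),

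$$\bar\mu_\theta=\sum_{r\ge0}\frac{\theta^{2r}|W_{12}|^{2r}}{(r!)^2}\,\bar\mu_0,\qquad\hat{\bar\mu}_0=\Psi_1P^L,\tag{16}$$

where $\Psi_1=\Psi_0\prod_j\int e^{\delta y_j\xi}\,d\chi(\xi)$.

*Step 2: splitting the terms.* Consider $L$ independent trials with success probability $p_0$. Assign the factor 1 to a success and the factor $Q$ to a failure. By (14), the expected product is $P^L$.

Let $a_{r,k}$ be the probability that the $r$th success occurs at trial $k$, and let $b_k$ be the probability of exactly $k$ successes. Stopping at the $r$th success gives, for $1\le r\le m$,

$$P^L=P_r+\sum_{k<r}b_kQ^{L-k},\qquad P_r:=\sum_{k=r}^La_{r,k}\,Q^{k-r}P^{L-k}.\tag{17}$$

As a polynomial in $D_0,\dots,D_K$, the term $P_r$ is homogeneous of degree $L-r$. Its coefficients are nonnegative and sum to at most one.

*Step 3: representing the main terms without the edge.* By Lemma 4,

$$|W_{12}|^{2r}P_r=\Big(\sum_l\gamma_lD_lY_l\Big)^rP_r.$$

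The right side is a combination of monomials $\mathbf D^{\mathbf n}\mathbf y^{\boldsymbol\alpha}$ with $|\mathbf n|=L$ and $|\boldsymbol\alpha|=2r$. The absolute sum of its coefficients is at most $(3\Gamma)^r$.

By (12) and Lemma 5, $\Psi_1\mathbf D^{\mathbf n}\mathbf y^{\boldsymbol\alpha}$ is the transform of an integral of $\mu_{\mathbf n,\boldsymbol\xi,0}$ against a signed measure in $\boldsymbol\xi$. That measure has norm at most $(2r)!\,(\mathcal H/\delta)^{2r}$.

The contributions of $P_1,\dots,P_m$ to (16) therefore sum to $\int\mu_{\mathbf n,\boldsymbol\xi,0}\,d\Xi$ for a real signed measure $\Xi$ supported on $|\mathbf n|=L$. By (15) and $(2r)!\le4^r(r!)^2$,

$$\|\Xi\|\le\sum_{r\ge1}\big(12\,\Gamma\theta^2\mathcal H^2/\delta^2\big)^r\le10^{-3}.$$

*Step 4: the remainder.* Let $\mathcal R$ collect the terms with $r>m$ in (16) and the contributions of the sums over $k<r$ in (17). Each $\Psi_1Q^{L-k}$ is the transform of an average of measures $\mu_{\mathbf n,\boldsymbol\xi,0}$ with $|\mathbf n|=L-k$. Hence $\mathcal R$ is a nonnegative measure.

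Average (11) over $|\omega|=2\theta$ and apply Lemma 3. For every $\mathbf n$, $\boldsymbol\xi$ and $r$, this gives

$$\int\frac{\theta^{2r}|W_{12}|^{2r}}{(r!)^2}\,d\mu_{\mathbf n,\boldsymbol\xi,0}\le3\cdot4^{-r}.$$

Consequently, using $Lp_0\ge4m$,

$$\|\mathcal R\|\le\sum_{k<m}b_k+4^{-m}\le2^m(1-p_0/2)^L+4^{-m}\le2e^{-m}.$$

*Step 5: the priors.* Write $\Xi=\Xi^+-\Xi^-$ for the Jordan decomposition. We have shown that

$$\bar\mu_\theta+\int\mu_{\mathbf n,\boldsymbol\xi,0}\,d\Xi^-=\Big(\bar\mu_0+\int\mu_{\mathbf n,\boldsymbol\xi,0}\,d\Xi^+\Big)+\mathcal R.$$

The left side and the term in parentheses are positive mixtures of Gaussian models on exactly $N+2$ nodes. Normalizing them defines priors $\Pi_1$ and $\Pi_0$, respectively.

The left side has mass at least $1/3$. Hence the two laws of $(\mathbf U,\mathbf G)$ are within total variation distance $3\|\mathcal R\|\le6e^{-m}$. Under $\Pi_0$ we always have $\Phi_{12}=0$. Under $\Pi_1$ we have $|\Phi_{12}|=2\rho$ except with probability at most $9\|\Xi\|<0.01$.

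Finally, conjugate $\boldsymbol\Phi$ by $\operatorname{diag}(\mathbf I_2,\mathbf V)$, where $\mathbf V$ is an independent Haar unitary of order $N$. This preserves the spectrum, the entry $\Phi_{12}$ and the law of $(\mathbf U,\mathbf G)$. Given $(\mathbf U,\mathbf G)$, the matrix $\mathbf Z$ is now uniform on $\{\mathbf Z:\mathbf Z^H\mathbf Z=\mathbf G\}$ under both priors. The laws of $\mathbf X$ are thus also within distance $6e^{-m}$. Lemma 2 gives $M^*\ge0.08\,e^m\ge e^{m/2}$. ∎

## Appendix D: Proof of Theorem 3

Put $\bar\sigma=(\kappa+1)/2$ and $\eta_1=(\kappa-1)/(8(\kappa+1))$. Let $m$ be the largest integer with $\eta_1^m\ge2\rho\bar\sigma$. For large $d$ we have $m\ge3$, and $m$ is of order $\ln(1/\rho)=O(\ln d)$.

*Construction.* Take two disjoint paths with $m-1$ nodes each, not containing nodes 1 and 2.

- In graph 0, join node 1 to both ends of the first path and node 2 to both ends of the second.
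- In graph 1, join node 1 to one end of each path and node 2 to the other two ends.

Add isolated nodes to reach $d$ nodes. Let $\mathbf E_h$ be $\eta_1$ times the adjacency matrix of graph $h$, so that $\|\mathbf E_h\|\le2\eta_1\le1/4$.

Let $\mathbf V=\operatorname{diag}(\mathbf I_2,\mathbf V')$ with $\mathbf V'$ Haar unitary. Let $\Pi_h$ be the law of the inverse of $\bar\sigma(\mathbf I+\mathbf V\mathbf E_h\mathbf V^H)$. These covariances satisfy (A3). Under $\Pi_0$ we have $\Phi_{12}=0$. Graph 1 is an even cycle, so all nonzero terms in the Neumann series for $\Phi_{12}$ have the same sign. Thus $|\Phi_{12}|\ge\eta_1^m/\bar\sigma\ge2\rho$ under $\Pi_1$.

Let $\mathcal L_h$ be the likelihood ratio of one band under $\Pi_h$ with respect to $\mathcal N_c(\mathbf 0,\bar\sigma\mathbf I)^{\otimes K}$. Gaussian integration gives

$$\|\mathcal L_1-\mathcal L_0\|_{L^2}^2=\sum_{h,h'\in\{0,1\}}(-1)^{h+h'}\,\mathbb E\,|\mathbf I-\mathbf E_h\mathbf V\mathbf E_{h'}\mathbf V^H|^{-K}.\tag{18}$$

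Let $a_k^{hh'}$ be the coefficient of $z^k$ in $|\mathbf I-z\mathbf E_h\mathbf V\mathbf E_{h'}\mathbf V^H|^{-K}$.

*Low-order terms cancel.* Write $\mathbf E_{h'}=\begin{bmatrix}\mathbf 0&\mathbf B^H\\ \mathbf B&\boldsymbol\Lambda\end{bmatrix}$, with a leading block of order two. For fixed $h$, the mean $\mathbb Ea_k^{hh'}$ is a unitarily invariant polynomial of degree $k$ in $(\mathbf B,\mathbf B^H,\boldsymbol\Lambda)$. By the first fundamental theorem for matrix and vector invariants [18], such polynomials are generated by the traces $\operatorname{tr}\boldsymbol\Lambda^l$ and the entries of $\mathbf B^H\boldsymbol\Lambda^l\mathbf B$.

The two graphs have the same $\boldsymbol\Lambda$. They also have the same $\mathbf B^H\boldsymbol\Lambda^l\mathbf B$ for $l+2<m$, because a walk of length $l$ cannot connect the two ends of a path. All terms with $k<m$ therefore cancel in (18).

*High-order terms are small.* Let $u\le1$ be the norm of the corner of $\mathbf V'$ indexed by the $2m-2$ path nodes. The compression of $\mathbf V\mathbf E_{h'}\mathbf V^H$ to the $2m$ nonisolated nodes has norm at most $u/2$. Thus $\mathbf E_h\mathbf V\mathbf E_{h'}\mathbf V^H$ has at most $2m$ nonzero eigenvalues, each of modulus at most $u/8$.

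Put $n_0=2mK$. Using $\binom{n_0+k-1}{k}\le n_0^m\binom{n_0+k-1}{k-m}$ for $k\ge m$, we obtain

$$\sum_{k\ge m}|a_k^{hh'}|\le\sum_{k\ge m}\binom{n_0+k-1}{k}\Big(\frac u8\Big)^k\le\frac{(n_0u/8)^m}{(1-u/8)^{n_0+m}}\le(mKu)^me^{mKu}.\tag{19}$$

Each entry of $\mathbf V'$ satisfies $\Pr(|V'_{ab}|>r)=(1-r^2)^{d-3}$ for $0\le r\le1$. Also, $u$ is at most $2m$ times the largest modulus of an entry of the corner. A union bound gives

$$\Pr(u>d^{-1/3})\le\exp(-d^{1/3-o(1)}).$$

On this exceptional event, (19) is at most $\exp(d^{1/4+o(1)})$. Outside it, $mKu\le d^{-1/13}$ for large $d$. The mean of (19) is therefore at most $3d^{-m/13}$.

By (18), the two laws of one band are within total variation distance $2d^{-m/26}$. Lemma 2 now gives $\ln M^*\ge c\ln d\,\ln(1/\rho)$. ∎

## References

[1] J. K. Tugnait, "On sparse high-dimensional graphical model learning for dependent time series," arXiv:2111.07897, 2021.

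[2] R. Dahlhaus, "Graphical interaction models for multivariate time series," *Metrika*, vol. 51, 2000.

[3] A. Jung, G. Hannak and N. Goertz, "Graphical LASSO based model selection for time series," *IEEE Signal Process. Lett.*, vol. 22, 2015.

[4] N. Deb, A. Kuceyeski and S. Basu, "Regularized estimation of sparse spectral precision matrices," arXiv:2401.11128.

[5] N. Tran, O. Abramenko and A. Jung, "On the sample complexity of graphical model selection from non-stationary samples," arXiv:1701.04724.

[6] Z. Ren, Y. Kang, Y. Fan and J. Lv, "Tuning-free heterogeneity pursuit in massive networks," arXiv:1606.03803.

[7] Q. Zhang, Y. Zheng and J. Honorio, "Meta learning for support recovery in high-dimensional precision matrix estimation," arXiv:2006.12598.

[8] G. Hannak, A. Jung and N. Goertz, "On the information-theoretic limits of graphical model selection for Gaussian time series," in *Proc. EUSIPCO*, 2014.

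[9] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[10] R. A. Vandermeulen and C. D. Scott, "On the identifiability of mixture models from grouped samples," arXiv:1502.06644.

[11] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," arXiv:1805.01626.

[12] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[13] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[14] G. Bresler, E. Mossel and A. Sly, "Reconstruction of Markov random fields from samples: Some observations and algorithms," *SIAM J. Comput.*, vol. 42, 2013.

[15] S. Misra, M. Vuffray and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," arXiv:1703.04886.

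[16] E. Dogariu, "Sharp lower bounds for parallel log-concave sampling," arXiv:2611.15849.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[18] C. Procesi, "The invariant theory of $n\times n$ matrices," *Adv. Math.*, vol. 19, 1976.
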